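# The Price of Safe Exploration: Counting the Ways a Safe Set Can Grow

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms in the style of SafeOpt optimize a noisy Lipschitz function while growing a chain of sets certified as safe. We ask which feature of these chains determines the number of samples needed, and find that it is the number of possible chains. On every bounded-degree graph with $n$ decisions, the minimax sample complexity of safe optimization is

$$\Theta\Big(\frac{\sigma^2}{\epsilon^2}\Big(n\log\frac1\delta+\log M\Big)\Big),$$

where $M$ counts the ways in which the safe set can grow from its seed. The first term is the cost without a safety constraint, so the second is the price of safety. On trees, its leading constant is exactly 2. A version with absolute constants holds on every compact geodesic space, up to a constant rescaling of $\epsilon$. The upper bounds are attained by one efficient algorithm, FrontierOpt, which gives each decision its own confidence level.

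## 1. Introduction

An experimenter who may only try safe decisions has to gain access to the decision set step by step. Sui et al. (2015) formalized this process. Their algorithm, SafeOpt, starts from a seed set and uses confidence bounds and Lipschitz continuity to build a chain $S_0\subseteq S_1\subseteq\cdots$ of safe sets. Their analysis pays for the length of this chain, and requires all confidence bounds to hold simultaneously.

Consider, for example, raising the dose of one therapy through $n$ levels, where each level is tested before the next is tried. Only one wrong test can cause the first harm, namely the test at the last safe level. If we instead escalate $k$ therapies through $n/k$ levels each, there are $k$ such tests, and we do not know where they are. The two problems have equally many decisions and equally long chains, yet the second appears to need more caution. What property of the decision set and its seed determines how many samples safety costs?

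**Related work.** Without safety, finding an $\epsilon$-optimal decision among $n$ takes $\Theta(\sigma^2\epsilon^{-2}n\log(1/\delta))$ samples (Mannor & Tsitsiklis, 2004; Even-Dar et al., 2006). With safety, Prajapat et al. (2024) removed the chain length from the analysis of Gaussian process methods, and Fiedler et al. (2024) based safety on the Lipschitz assumption alone. For Lipschitz rewards on a finite set, the best general bound we know is $O(\sigma^2\epsilon^{-2}n\log(n/\delta))$. It follows from a union bound applied to the procedure of Losalka & Scarlett (2023, Appendix C). Wang et al. (2022) and Camilleri et al. (2022) give gap-dependent bounds for linear or monotone constraints. We know of no earlier result that determines, for a given metric and seed, how much of the extra $\log n$ is needed.

Several ideas come from other areas. That only the first wrong rejection needs to be controlled is the sequential rejection principle (Goeman & Solari, 2010). Our confidence levels on trees follow the hierarchical testing rule of Meinshausen (2008); see Bowers et al. (2026) for recent work on such tests. Kahn & Kim (1995) related the number of linear extensions of a partial order to an optimal weighting of its elements, and our Lemma 1 is an analogue for graph search. Counts of search orders also govern the comparison complexity of ordering vertices by distance (Haeupler et al., 2024; Berendsohn, 2025). Whether noise forces a logarithmic overhead is a classical question for decision trees (Feige et al., 1994; Gu et al., 2025), where every query is permitted.

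**Our contributions.** We determine the minimax sample complexity of safe Lipschitz optimization, up to constant factors, for every bounded-degree graph and every seed set. This improves the union bound by a factor of up to $\log n$, and shows that no further improvement in order is possible on any such graph. We obtain the exact leading constant on trees of arbitrary degree, and extend the characterization to compact geodesic spaces.

## 2. Problem Statement

We are given a metric space $(D,d)$ of decisions, a threshold $h$, and a nonempty seed set $S_0$. Sampling $x_t$ returns $f(x_t)$ plus independent $N(0,\sigma^2)$ noise. A decision $x$ is *safe* if $f(x)\ge h$.

**Regularity assumptions.** An *instance* is an $L$-Lipschitz function $f$ with $f\ge h$ on $S_0$. When $D$ is finite, we write $n=|D|\ge2$ and represent $d$ as the shortest-path metric of a connected graph $G$ with positive edge lengths. This is always possible. If all lengths are 1, we call $d$ a *hop metric*. We write $B(x)$ for the set consisting of $x$ and its neighbors.

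**Optimization goal.** We use the benchmark of Sui et al. (2015). Let

$$R_\epsilon(S)=S\cup\{y\in D:\ f(x)-\epsilon-Ld(x,y)\ge h\text{ for some }x\in S\}.$$

Let $\bar R_\epsilon(S_0)$ be the union of the iterates of $R_\epsilon$ on $S_0$, and let $f^*_\epsilon$ be the supremum of $f$ over this set. An answer $\hat x$ is *acceptable* if $f(\hat x)\ge f^*_\epsilon-\epsilon$.

A possibly randomized algorithm is *correct* if, on every instance, with probability at least $1-\delta$, it samples only safe decisions and stops with an acceptable answer. The sample complexity $t^*$ is the infimum, over correct algorithms, of the worst-case expected number of samples. Throughout, $0<\epsilon\le\sigma$, $0<\delta\le1/10$, and logarithms are natural.

**Counting the ways to grow.** For a hop metric, a *history* is a chain

$$S_0\subsetneq S_1\subsetneq\dots\subsetneq S_k=D,\qquad S_{i+1}=S_i\cup B(x_i)\ \text{ for some }x_i\in S_i.$$

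These are the chains obtained by evaluating the constant function $h+L$ without noise, one decision at a time. We write $M$ for the number of histories, so $1\le M\le n!$.

A related count is the number $N(\Gamma)$ of *search orders* of a rooted graph $\Gamma$. These are the vertex orderings that start at the root and in which every prefix is connected.

**Failure of naive approaches.** Giving every decision the failure probability $\delta/n$ wastes a factor of $\log n$ on a path. Giving every decision the failure probability $\delta$ is unsafe when the safe set has many exits. Dividing $\delta$ by the largest possible number of exits is safe, but can still waste a factor of $\log n$ (Section 5). We therefore let the confidence level depend on the decision.

## 3. The FrontierOpt Algorithm

FrontierOpt runs on a finite decision set. It first grows a safe set $S$ by sampling its *frontier*

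$$F(S)=\{x\in S:\ x\text{ has a neighbor outside }S\}.$$

It then optimizes over $S$ by median elimination (Even-Dar et al., 2006).

> **Algorithm 1** FrontierOpt
>
> **Input:** $G,S_0,L,h,\sigma,\epsilon,\delta$, weights $a$, parameter $\eta\in(0,1]$
>
> 1. Set $S\leftarrow S_0$.
> 2. While $F(S)\ne\varnothing$ and fewer than $Q$ lottery rounds have been played:
>    - If some $x\in F(S)$ has fewer than $q_x$ samples, choose one such $x$.
>    - Otherwise play a *lottery round*: draw $x\in F(S)$ with probability proportional to $a_x$.
>    - Sample $x$, and let $j$ be its number of samples.
>    - Add to $S$ every neighbor $y$ of $x$ with $\ell_j(x)-Ld(x,y)\ge h$.
> 3. Run median elimination on $S$ with fresh samples, accuracy $\epsilon$ and failure probability $\delta/3$.

**Confidence-based classification.** Call a set *attainable* if it arises from $S_0$ by repeatedly choosing a member $x$ and a radius $r$, and adding all neighbors of $x$ within distance $r$. Weights $a:D\to(0,1]$ are *admissible* if

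$$\sum_{x\in F(S)}a_x\le1\quad\text{for every attainable }S.$$

Their *cost* is $H(a)=\sum_x\log(1/a_x)$. Set

$$\epsilon'=\frac{\epsilon}{1+\eta},\qquad \kappa=\frac{2\sigma^2}{\epsilon'^2},\qquad \lambda_x=\log\frac1{a_x}+\frac1{\eta^2}\log\frac3\delta .$$

If the first $j$ observations at $x$ have mean $\bar y_j(x)$, the lower confidence bound is

$$\ell_j(x)=\bar y_j(x)-\frac{\epsilon'}2\Big(1+\frac{\kappa\lambda_x}{j}\Big).$$

**Sampling criterion.** Each decision has a quota $q_x=\lceil\kappa\lambda_x\rceil$. The quota is too small to ensure that every test on a long path passes at the first attempt. Tests that have stalled therefore share a budget of $Q=\lceil2\kappa n/\eta^4\rceil$ lottery rounds. We take $\eta=1$ except when seeking the leading constant on trees.

**Discussion.** The weights may sum to far more than 1, so many confidence bounds may be wrong during a run. Safety depends only on the bounds along the frontier of the fixed set $\bar R_0(S_0)$. Admissibility also ensures that a stalled decision $x$ wins each lottery with probability at least $a_x$. Decisions of small weight wait longer when they stall, but their larger quotas make stalling rarer.

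## 4. Theoretical Results

The cost of FrontierOpt is governed by $H(a)$, while our lower bounds are built on trees. For a rooted tree $T$ with $m$ vertices, let $w(v)$ be the size of the subtree at $v$, and define

$$\Phi(T)=\sum_v\log\frac m{w(v)}.$$

The following lemma connects the two quantities. We write $\partial C$ for the set of vertices outside $C$ that have a neighbor in $C$.

**Lemma 1.** *Let $\Gamma$ be a connected simple graph with $m\ge2$ vertices and root $o$. There are vertex weights $\alpha_v\in(0,1]$, computable in polynomial time, and a spanning tree $T$, such that:*

*(i) for every connected set $C\ni o$, each of $F(C)$ and $\partial C$ has total weight at most 1;*

*(ii) $\Phi(T)-m\le\log N(\Gamma)\le H(\alpha)\le17\,\Phi(T)+4m$.*

Our main theorem identifies the price of safety.

**Theorem 1.** *Let $d$ be the hop metric of a connected graph of maximum degree $\Delta$, let $S_0$ be any nonempty seed set, and let $\epsilon\le L/2$. Then*

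$$t^*=\Theta\Big(\frac{\sigma^2}{\epsilon^2}\Big(n\log\frac1\delta+\log M\Big)\Big),$$

*where the upper and lower bounds each lose a factor of at most $O(\Delta^3)$. FrontierOpt meets the upper bound on every run, with weights computable in polynomial time.*

The lower bound applies to all correct algorithms, including those that sample uncertified decisions. Its proof hides unsafe decisions independently along a suitable tree, at $v$ with probability of order $(m\,w(v))^{-1/2}$. They are rare enough that each vertex stays reachable with probability at least $1/2$, and so must be considered as a possible maximizer. They are frequent enough that approaching these vertices safely costs order $\Phi(T)$ units of information in total.

On trees, the degree does not matter and the constant is sharp.

**Theorem 2.** *Let $d$ be the hop metric of a tree, let $S_0$ be a singleton, and let $\epsilon\le L/2$. For every $\eta\in(0,1)$,*

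$$(1-\delta)(1-\eta)^2\log M-n\Big(1+2\log\frac1\eta\Big)\ \le\ \frac{\epsilon^2\,t^*}{2\sigma^2}\ \le\ (1+\eta)^2\log M+O\Big(\frac n{\eta^4}\log\frac1\delta\Big).$$

*In particular, if $\delta\to0$ and $n\log(1/\delta)=o(\log M)$, then $t^*=(2+o(1))\,\sigma^2\epsilon^{-2}\log M$.*

**Continuous decision sets.** Suppose that $D$ is compact and *geodesic*, meaning that any two points are joined by a curve whose length is their distance. Let $S_0=\{s\}$. An *$r$-net* is a set $V\ni s$ whose points are at least $r$ apart and which comes within $r$ of every point of $D$.

The *cell* of $x\in V$ is the closed set of points having $x$ as a nearest net point. Let $G_V$ be the graph on $V$, rooted at $s$, that joins two points when their cells intersect. It is connected because $D$ is. Put

$$\Lambda(V)=|V|\log\frac1\delta+\log N(G_V).$$

**Theorem 3.** *Let $D$ be a compact geodesic space with a single seed. Let $V'$ be an $(8\epsilon/L)$-net and $V$ an $(\epsilon/(4L))$-net, each with at least two points. With absolute constants,*

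$$\Omega\Big(\frac{\sigma^2}{\epsilon^2}\Lambda(V')\Big)\le t^*\le O\Big(\frac{\sigma^2}{\epsilon^2}\Lambda(V)\Big).$$

**The role of the kernel.** Sui et al. (2015) also bound the RKHS norm of $f$. Our upper bounds do not need this assumption. On a finite set with a strictly positive definite kernel, our hard instances have uniformly bounded norm. Theorems 1 and 2 therefore also hold under both assumptions, once the norm bound is large enough.

## 5. Examples

**Parallel escalations.** Attach $k\ge2$ paths, each of $p+1\ge2$ edges, to the seed. Then $M=(kp)!/(p!)^k$, so $t^*=\Theta(\sigma^2\epsilon^{-2}n\log(k/\delta))$ by Theorem 2 and Lemma 7 below. A single path has $M=1$, and safety costs only a constant factor.

**A path with side branches.** Take a path of length $k^2$ starting at the seed, and attach a two-edge branch at $k$ of its vertices. A frontier can have $k$ members, so constant admissible weights cost $\Omega(n\log n)$. However, $\log M=O(k\log k)$. Safety again costs only a constant factor.

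**Strips.** Place the seed at a corner of a $2\times k$ grid. Every attainable frontier lies in two consecutive columns, so $M\le4^n$ and $t^*=\Theta(\sigma^2\epsilon^{-2}n\log(1/\delta))$. In a $3\times k$ grid, we can expand the seed's row and then the middle row in any order. Hence $M\ge k!$ and $t^*=\Theta(\sigma^2\epsilon^{-2}n\log(n/\delta))$. One extra row makes the full union bound necessary.

**Interval and square.** For small $\epsilon/L$ and a corner seed, regular nets give $t^*=\Theta(\sigma^2L\epsilon^{-3}\log(1/\delta))$ on $[0,1]$. On $[0,1]^2$ they give $t^*=\Theta(\sigma^2L^2\epsilon^{-4}\log(L/(\epsilon\delta)))$.

## 6. Conclusions

Safety adds to the cost of optimization the logarithm of the number of ways in which the safe set can grow. Confidence levels computed in advance from the graph suffice to attain this cost. We have not determined the exact order for arbitrary finite metrics, or under RKHS bounds strong enough to share information between distant decisions.

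## A. Proofs

**Note.** We rescale so that $L=1$ and $h=0$, and write $u=\sigma^2/\epsilon^2\ge1$. Implied constants are absolute. We use the following known results.

1. **Hook formula** (Knuth, 1973, §5.1.4). A rooted tree on $m$ vertices has $N(T)=m!/\prod_vw(v)$. Hence $\Phi(T)-m\le\log N(T)\le\Phi(T)$.
2. **Leaves** (Bankevich & Karpov, 2011, Theorem 1). A connected simple graph on at least two vertices, $k$ of which have degree other than 2, has a spanning tree with at least $(k-2)/4+2$ leaves.
3. **Tree packing** (Nash-Williams, 1961; Tutte, 1961). A 6-edge-connected multigraph has three edge-disjoint spanning trees.
4. **Change of measure** (the chain rule and data processing for relative entropy; see Kaufmann et al., 2016, Lemma 1). If an event $E$ is determined by a run up to an almost surely finite stopping time, then, summing over the samples observed by that time,

$$\mathbb E_f\sum_t\frac{(f(x_t)-f'(x_t))^2}{2\sigma^2}\ \ge\ \mathbb P_f(E)\log\frac1{\mathbb P_{f'}(E)}-\log2.\tag{1}$$

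### Analysis of the algorithm

**Lemma 2.** *Let $D$ be finite and $\rho\ge0$. Every $y\in\bar R_\rho(S_0)$ is the end of a simple path $x_0,\dots,x_k$ in $G$ with $x_0\in S_0$ and $f(x_i)-\rho\ge d(x_i,x_{i+1})$ for all $i<k$. Moreover, $\bar R_0(S_0)$ is attainable and safe.*

*Proof.* Suppose $f(x)-\rho\ge d(x,y)$. Consecutive vertices $v,v'$ on a shortest path from $x$ to $y$ satisfy

$$f(v)-\rho\ge d(x,y)-d(x,v)\ge d(v,v').$$

Concatenating such paths and erasing loops proves the first claim. It follows that $\bar R_0(S_0)$ is attained by repeatedly using the radius $f(x)$ at $x$. It is safe by Lipschitz continuity. □

**Lemma 3.** *With admissible weights, $S\subseteq\bar R_0(S_0)$ throughout the run with probability at least $1-\delta/3$.*

*Proof.* Let $\xi_1,\xi_2,\dots$ be the noise terms at $x$, and let $\theta=\epsilon'/\sigma^2$. The inequality $\ell_j(x)>f(x)$ is equivalent to

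$$\exp\Big(\theta\sum_{i\le j}\xi_i-\frac{j\theta^2\sigma^2}2\Big)>e^{\lambda_x}.$$

The left side is a nonnegative martingale with mean 1. By Ville's inequality, it ever exceeds the right side with probability at most $e^{-\lambda_x}\le a_x\delta/3$.

The first decision added outside $\bar R_0(S_0)$ must be added from some $x\in F(\bar R_0(S_0))$ with $\ell_j(x)>f(x)$. This frontier is deterministic, and has weight at most 1 by Lemma 2. A union bound over it finishes the proof. □

**Lemma 4.** *Suppose the weights are admissible and*

$$\sum_{x\in P}a_x^{\eta^2-1}\le\frac n{\eta^2}\quad\text{for every simple path }P\text{ starting in }S_0.\tag{2}$$

*Then any fixed $x^*\in\bar R_\epsilon(S_0)$ belongs to the final set $S$ with probability at least $1-\delta/3$. Condition (2) always holds for $\eta=1$.*

*Proof.* Take the path $x_0,\dots,x_k=x^*$ from Lemma 2. For a decision $x$, let $\tau_x$ be the first $j$ with $\ell_j(x)\ge f(x)-\epsilon$, defined using its entire noise sequence.

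For $j\ge q_x$ we have $\ell_j(x)\ge\bar y_j(x)-\epsilon'$. Since $\epsilon-\epsilon'=\eta\epsilon'$, the Gaussian tail bound gives $\mathbb P(\tau_x>j)\le e^{-j\eta^2/\kappa}$. Summing over $j\ge q_x$,

$$\mathbb E(\tau_x-q_x)_+\le\Big(1+\frac\kappa{\eta^2}\Big)e^{-\eta^2\lambda_x}\le\frac{2\kappa}{\eta^2}\,a_x^{\eta^2}\,\frac\delta3 .$$

While $x^*\notin S$, call $x_i$ the *blocker* if $i$ is the least index with $x_{i+1}\notin S$. The blocker lies in $F(S)$. It has fewer than $\tau_{x_i}$ samples, since otherwise it would have added $x_{i+1}$.

Let $W_i$ count the lottery rounds that begin with $x_i$ as the blocker. Given the past, $x_i$ is drawn in each such round with probability at least $a_{x_i}$. It is drawn in at most $(\tau_{x_i}-q_{x_i})_+$ of them, because its quota is already filled. Therefore $a_{x_i}\mathbb EW_i\le\mathbb E(\tau_{x_i}-q_{x_i})_+$, and (2) gives

$$\mathbb E\sum_iW_i\le\frac{2\kappa n}{\eta^4}\cdot\frac\delta3\le\frac{Q\delta}3.$$

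If the loop ends with $x^*\notin S$, then $F(S)\ne\varnothing$ and so $\sum_iW_i=Q$. Markov's inequality completes the proof. □

**Corollary 1.** *With admissible weights satisfying (2), FrontierOpt is correct, and its number of samples is always at most*

$$2(1+\eta)^2\,u\,H(a)+O\big(\eta^{-4}\,u\,n\log(1/\delta)\big).$$

*Proof.* The loop uses at most $\sum_xq_x+Q$ samples. By Lemmas 3 and 4, it remains only to check that median elimination works under Gaussian noise. We repeat the argument of Even-Dar et al. (2006).

In round $r\ge1$, put $\epsilon_r=\frac\epsilon4(\frac34)^{r-1}$ and $\delta_r=2^{-r}\delta/3$. Sample each survivor $\lceil8\sigma^2\epsilon_r^{-2}\log(3/\delta_r)\rceil$ times and keep the empirically better half, rounded up. Stop when one survivor remains.

The best survivor is underestimated by more than $\epsilon_r/2$ with probability at most $\delta_r/3$. By Markov's inequality, at least half of the survivors are overestimated by more than $\epsilon_r/2$ with probability at most $2\delta_r/3$. Outside these events, the best surviving value drops by at most $\epsilon_r$. The losses sum to at most $\epsilon$, the failure probabilities to at most $\delta/3$, and the sample counts to $O(un\log(1/\delta))$. □

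### Construction of the weights

**Note.** Let $\Gamma$ be as in Lemma 1. Group its non-bridge edges into *classes*, placing two edges together when they lie on exactly the same cycles. Since a cycle meets every cut in an even number of edges, two non-bridge edges that form a cut lie in the same class.

The components of $\Gamma-c$ are the *pieces* of the class $c$. Let $s_c$ be the total size of the pieces that do not contain $o$, leaving out one largest such piece. If there is no such piece, $s_c=0$.

**Lemma 5.** *A class of $p\ge2$ edges has $p$ pieces, and its edges join them in a ring. Moreover, $\sum_cs_c^2\le m^2$.*

*Proof.* After one edge of $c$ is deleted, the graph is connected and the other edges of $c$ are bridges. So there are $p$ pieces. Contracting them gives a connected multigraph with $p$ vertices and $p$ edges. All its degrees are even, because some cycle of $\Gamma$ contains all of $c$. It is therefore a ring.

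Let $c\ne c'$ be classes, with $e\in c$ and $e'\in c'$. Some cycle contains $e'$ and avoids $e$, since otherwise $\{e,e'\}$ would be a cut. That cycle contains all of $c'$ and none of $c$, so $c'$ lies inside one piece of $c$. The remaining pieces of $c$ form a path of pieces, and hence lie together inside one piece of $c'$.

It follows that at most one class can place three given vertices in three different pieces. Let the non-root pieces of $c$ have sizes $b_i$ with sum $b$. The number of ordered pairs $(v,v')$ for which $o,v,v'$ lie in three different pieces of $c$ is

$$\sum_ib_i(b-b_i)\ge b\,s_c\ge s_c^2.$$

There are only $m^2$ ordered pairs. □

*Proof of Lemma 1.* Give a bridge the weight $\omega_e=b/m$, where $b$ is the number of vertices it separates from $o$. Give each edge of a class $c$ the weight $\omega_e=(s_c/m)^2$. Define

$$\alpha_v=\frac14\max\Big\{\frac1m,\ \min_{e\ni v}\omega_e\Big\}.$$

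Bridges and classes can be found by deleting edges and pairs of edges, so $\alpha$ is computable in polynomial time.

(i) Let $C\ni o$ be connected. The bridges leaving $C$ separate pairwise disjoint sets from $o$, so their weights sum to at most 1.

Now delete those edges of a class that leave $C$. This breaks its ring into arcs, and $C$ lies within one arc. Every deleted edge touches that arc, so at most two edges were deleted. By Lemma 5, all edges leaving $C$ have total weight at most $1+2=3$.

Distinct vertices of $F(C)$ are ends of distinct edges leaving $C$, and the same holds for $\partial C$. Each set therefore has $\alpha$-weight at most $(1+3)/4=1$.

(ii) Let $T$ be a spanning tree maximizing $\Phi$, and write $\Phi^*=\Phi(T)$. The first inequality follows from $N(\Gamma)\ge N(T)$ and the hook formula.

For the second, grow a set from $\{o\}$ by adding each $v\in\partial C$ with probability $\alpha_v$, and aborting with the remaining probability. This is possible by (i). Each search order occurs with probability at least $e^{-H(\alpha)}$, so $N(\Gamma)\le e^{H(\alpha)}$.

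For the third, we bound $\log(1/(4\alpha_v))$ for three kinds of non-root vertex. The two edges at a vertex of degree 2 lie on the same cycles, so the cases are exhaustive.

*Degree other than 2.* If there are $k$ such vertices, some spanning tree has at least $k/4$ non-root leaves, by result 2. Their total contribution is thus at most $k\log m\le4\Phi^*$.

*Degree 2, with two bridges.* In $T$, the smaller of the two edge weights is $(w(v)-1)/m\ge w(v)/(2m)$. These vertices contribute at most $\Phi^*$ in total, plus $\log2$ each.

*Degree 2, with both edges in a class $c$.* Such a vertex is itself a piece of $c$. Let $k_c$ be the number of these vertices, and let $t_c=s_c+1\le m$. Since $4\alpha_v\ge(t_c/(2m))^2$, they contribute at most $2W$ in total, plus $\log4$ each, where

$$W=\sum_ck_c\log\frac m{t_c}.$$

We show that $W\le6\Phi^*$, starting with an argument of Jaeger (1979). Choose one representative edge in every class. The other edges form a forest, because each cycle contains a whole class. Contract this forest. The result has no cut of size 1 or 2, so it is 3-edge-connected or has a single vertex. After doubling its edges, it has three edge-disjoint spanning trees, and each representative is absent from at least one of them. Restoring the forest, we obtain a spanning tree of $\Gamma$ that omits the representatives of classes carrying at least a third of $W$.

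In each of these classes, we may choose which edge is omitted. Indeed, adding the omitted edge creates a cycle containing the entire class, and any edge of that class may then be removed.

For such a class with $k_c>0$, list the pieces in ring order as $K_0\ni o,K_1,\dots,K_{p-1}$. Let $K_j$ be the piece left out of $s_c$. If we omit the edge between $K_{j-1}$ and $K_j$, each singleton piece $K_i$ with $0<i<j$ has subtree size

$$|K_i|+\dots+|K_{j-1}|\le s_c.$$

Omitting the edge on the other side of $K_j$ gives the same bound for $i>j$. If $K_j$ is a singleton, its subtree has size at most $t_c$ under either choice. So one of the two choices gives at least $k_c/2$ of the counted vertices a subtree of size at most $t_c$. Making these choices in turn yields a spanning tree with $\Phi\ge W/6$, as claimed.

The root contributes at most $\log m$. Altogether,

$$H(\alpha)\le(4+1+12)\Phi^*+2m\log4+\log m\le17\Phi^*+4m.\qquad\square$$

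**Note.** Now let $d$ be a hop metric. Call $Z\subseteq D\setminus S_0$ *sparse* if the balls $B(z)$, $z\in Z$, are pairwise disjoint. Define a graph $\Gamma_Z$ on $Z\cup\{o\}$, with a new root $o$, as follows. Join $z$ and $z'$ if some path from $B(z)$ to $B(z')$ meets no other ball. Join $o$ and $z$ if some path from $S_0$ to $B(z)$ meets no other ball.

Call $U\subseteq D$ *rooted* if each of its vertices is joined to $S_0$ by a path within $U$. The attainable sets are exactly the sets $S_0\cup\bigcup_{x\in U}B(x)$ with $U$ rooted. We record two facts.

**(A)** If $U$ is rooted, then $C(U)=\{o\}\cup\{z\in Z:B(z)\cap U\ne\varnothing\}$ is connected in $\Gamma_Z$. To see this, follow a path within $U$ from $S_0$ to $B(z)$ and list the balls it meets. Taking $U=D$ shows that $\Gamma_Z$ is connected.

**(B)** If $C\ni o$ is connected in $\Gamma_Z$, let $U(C)$ consist of the vertices joined to $S_0$ by a path avoiding every ball $B(z)$ with $z\in Z\setminus C$. This set is rooted. It contains $B(z)$ for every $z\in C\cap Z$, by the definition of the edges and the connectedness of the balls.

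**Lemma 6.** *For a hop metric of maximum degree $\Delta$, there are admissible weights $a$, computable in polynomial time, a sparse set $Z$, and a spanning tree $T$ of $\Gamma_Z$, such that*

$$\Phi(T)-n\le\log M\le H(a)\le O\big(\Delta^3(\Phi(T)+n)\big).$$

*Proof.* If $S_0=D$, take $a\equiv1$ and $Z=\varnothing$. Otherwise, greedy coloring partitions $D\setminus S_0$ into $\chi\le\Delta^2+1$ nonempty sparse sets. Apply Lemma 1 to the graph of each. This gives a weight $\alpha_y$ to every $y\notin S_0$. Let $(Z,T)$ be the set and tree with the largest $\Phi$, and put

$$a_x=\frac1{\chi\Delta}\min\{\alpha_y:\ y\notin S_0\text{ is a neighbor of }x\},$$

where an empty minimum is 1. Each $y$ occurs in at most $\Delta$ minima, so

$$H(a)\le n\log(\chi\Delta)+17\chi\Delta\,\Phi(T)+8\Delta n.$$

To check admissibility, let $S$ be attained through the rooted set $U$, and fix one of the sparse sets. Suppose that its member $y\notin S$ has a neighbor $x\in S$. Then $U\cup\{x\}$ is rooted, $y\notin C(U)$, and $C(U\cup\{x\})=C(U)\cup\{y\}$. By (A), $y\in\partial C(U)$. Lemma 1(i), summed over the sparse sets, gives $\sum_{y\in\partial S}\alpha_y\le\chi$. Each $x\in F(S)$ has a neighbor in $\partial S$, and each such neighbor serves at most $\Delta$ vertices. Thus $\sum_{x\in F(S)}a_x\le1$.

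Next, grow the safe set by expanding each $x\in F(S)$ with probability $a_x$, aborting otherwise. No vertex is expanded twice, so each history has probability at least $e^{-H(a)}$. Hence $\log M\le H(a)$.

Finally, take a search order of $\Gamma_Z$, with prefixes $C_0\subset C_1\subset\cdots$. The rooted sets $U(C_i)$ increase to $D$. List $D$ so that every prefix is rooted, exhausting these sets in turn. Expanding the vertices in this order, and dropping steps that add nothing, gives a history. A vertex $z\in Z$ enters the safe set when the first vertex of $B(z)$ is expanded. By (B), the members of $Z$ enter one at a time, in the given order. Distinct search orders thus give distinct histories, and $\log M\ge\log N(\Gamma_Z)\ge\Phi(T)-n$. □

### Lower bounds

**Note.** In the next two proofs, we fix a correct algorithm whose worst-case expected number of samples is finite. The first lemma is the standard argument for best-arm identification.

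**Lemma 7.** *Let $f_0$ be an instance, and let $X_1,\dots,X_k$ be disjoint sets. Suppose that, for each $i$, some instance $f_i$ equals $f_0$ outside $X_i$, is within $2\epsilon$ of $f_0$ everywhere, and has all its acceptable answers in $X_i$. Then*

$$t^*\ge\frac u4(k-1)\log\frac1{4\delta}.$$

*In particular, $t^*=\Omega(un\log(1/\delta))$ for every hop metric with $\epsilon\le1/2$.*

*Proof.* For all but at most one $i$, the event $\hat x\notin X_i$ has probability at least $1/2$ under $f_0$. It has probability at most $\delta$ under $f_i$. By (1), the expected number of samples in $X_i$ under $f_0$ is at least $\frac u4\log\frac1{4\delta}$. Sum over $i$. For a hop metric, take $f_0\equiv1+\epsilon$ and raise one value at a time to $1+3\epsilon$. □

**Lemma 8.** *Let $T$ be a rooted tree with $m$ vertices, and let $Z$ be a set of its vertices. Suppose we have sets $A_z,X_z\subseteq D$ for $z\in Z$, and an instance $f_Y$ for each $Y\subseteq Z$. Call $z$ live for $Y$ if neither $z$ nor any of its ancestors belongs to $Y$. Assume the following.*

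*(a) The sets $A_z$ are pairwise disjoint. For distinct $z,z'$, neither an ancestor of the other, $X_z\cap X_{z'}=\varnothing$.*

*(b) For $z\in Y$, every point of $X_z$ is unsafe and unacceptable under $f_Y$.*

*(c) If $z$ is live for $Y$, then $f_{Y\cup\{z\}}$ and $f_Y$ agree outside $A_z\cup X_z$, and differ by at most $g$ on $A_z$.*

*(d) If $z$ is live for $Y$, some instance equal to $f_Y$ outside $X_z$ has all its acceptable answers in $X_z$.*

*Then, for every $\eta\in(0,1)$,*

$$\frac{g^2}{2\sigma^2}\,t^*\ge(1-\delta)(1-\eta)^2\sum_{z\in Z}\log\frac m{w(z)}-m\Big(1+2\log\frac1\eta\Big).$$

*Proof.* Call both the samples and the final answer *picks*. For $z$ live for $Y$, let $E_{Y,z}$ be the event that the algorithm picks a point of $\bigcup_{y\in Y\cup\{z\}}X_y$, and that its first such pick lies in $X_z$. This event is decided before any observation from $X_z$ is seen.

Under the instance in (d), every successful run satisfies $E_{Y,z}$: it answers in $X_z$, and the other points of the union are unsafe. That instance equals $f_Y$ outside $X_z$, so $\mathbb P_{f_Y}(E_{Y,z})\ge1-\delta$.

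Let $p(Y,z)$ be the probability of $E_{Y,z}$ under $f_{Y\cup\{z\}}$, and let $n_z$ count the samples in $A_z$. Stop the run at its first pick in $X_z$, before the observation, or at termination. By (c) and (1),

$$\frac{g^2}{2\sigma^2}\,\mathbb E_{f_Y}n_z\ge(1-\delta)\log\frac1{p(Y,z)}-\log2.\tag{3}$$

Fix $Y'\subseteq Z$, and let $z$ range over its members that have no proper ancestor in $Y'$. The events $E_{Y'\setminus\{z\},z}$ are disjoint by (a), and each is a failure under $f_{Y'}$ by (b). Therefore

$$\sum_zp(Y'\setminus\{z\},z)\le\delta.\tag{4}$$

Now draw a random subset of $Z$ by including each $z$ independently with probability

$$\pi_z=\eta^2m^{-\eta}w(z)^{\eta-1}.$$

Along a path from the root, the sizes $w(z)$ are distinct integers in $[1,m]$. Since $\sum_{j\le m}j^{\eta-1}\le m^\eta/\eta$, the probabilities along the path sum to at most $\eta$. Each $z$ is thus live with probability at least $1-\eta$.

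For $z\notin Y$, the subset $Y\cup\{z\}$ is at least $\pi_z$ times as likely as $Y$. Averaging (4) therefore gives

$$\mathbb E_Y\sum_{z\text{ live}}\pi_z\,p(Y,z)\le\delta.\tag{5}$$

From $\log t\le t$ we have, for every $p>0$,

$$\log\frac1p\ge\log(m\pi_z)-m\pi_zp=(1-\eta)\log\frac m{w(z)}-2\log\frac1\eta-m\pi_zp.$$

Insert this into (3), sum over live $z$, and average over $Y$ using (5). The sets $A_z$ are disjoint, so $\sum_zn_z$ is at most the total number of samples. The claim follows because $\delta+\log2\le1$. □

### Proofs of the theorems

*Proof of Theorem 1.* Take $a,Z,T$ from Lemma 6. Then $H(a)=O(\Delta^3(n+\log M))$, and Corollary 1 with $\eta=1$ gives the upper bound.

For the lower bound, let $X_z=\{z\}$ and $A_z=B(z)\setminus\{z\}$. Let $f_Y$ equal $-\epsilon$ on $Y$, equal $1-\epsilon$ on $\bigcup_{y\in Y}A_y$, and equal $1+\epsilon$ elsewhere. Adjacent values differ by at most 1, because $\epsilon\le1/2$. Seeds have value at least $1-\epsilon$, so $f_Y$ is an instance and its acceptable answers have nonnegative value. Conditions (a)–(c) hold with $g=2\epsilon$.

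If $z$ is live, raise its value to $1+3\epsilon$, which preserves the Lipschitz condition. Apply (B) to the path in $T$ from $o$ to $z$. It gives a path in $G$ from $S_0$ to $z$ on which all values are at least $1+\epsilon$. So $z\in\bar R_\epsilon(S_0)$, and $z$ is the only acceptable answer. This proves (d).

The root contributes zero to $\Phi(T)$. Lemma 8 with $\eta=1/2$ therefore gives $t^*\ge\frac u2(\Phi(T)/5-3n)$. Combined with Lemma 7, this yields

$$t^*=\Omega\big(u\,(n\log(1/\delta)+\Phi(T))\big).$$

Finally, $\log M=O(\Delta^3(\Phi(T)+n))$ by Lemma 6. □

*Proof of Theorem 2.* Root $G$ at the seed, and let $T$ be the subtree formed by the $m\le n-1$ vertices that have children. Expanding a vertex adds exactly its children. Hence $M=N(T)$, and $\log M\le\Phi(T)\le\log M+n$.

Set $a_x=w(x)/m$ on $T$, with sizes measured in $T$, and $a_x=1$ elsewhere. The members of an attainable frontier have disjoint subtrees in $T$. So $a$ is admissible, and $H(a)=\Phi(T)$. Along a path from the seed,

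$$\sum_xa_x^{\eta^2-1}\le1+\sum_{j\le m}\Big(\frac mj\Big)^{1-\eta^2}\le1+\frac m{\eta^2}\le\frac n{\eta^2}.$$

Thus (2) holds, and Corollary 1 gives the upper bound.

For the lower bound, let $Z$ be the vertex set of $T$, let $A_z=\{z\}$, and let $X_z$ consist of the proper descendants of $z$ in $G$. Fix $0<\zeta\le\epsilon$. Let $f_Y$ equal $-\zeta$ on $\bigcup_{y\in Y}X_y$, equal $1-\zeta$ on the remaining points of $Y$, and equal $1+\epsilon$ elsewhere. These are instances, and their acceptable answers have value at least $1-\zeta-\epsilon\ge0$. Conditions (a)–(c) hold with $g=\epsilon+\zeta$. For (d), set the value to $1+3\epsilon$ on all of $X_z$. Apply Lemma 8 and let $\zeta\to0$.

The asymptotic statement follows by letting $\eta\to0$ sufficiently slowly. □

*Proof of Theorem 3.* For the upper bound, put $r=\epsilon/4$, and give each edge $xy$ of $G_V$ the length $d(x,y)\le2r$. The resulting shortest-path metric dominates $d$, so the restriction of $f$ to $V$ is an instance. Attainable sets are connected and contain $s$. The weights of Lemma 1 are therefore admissible, with cost $O(|V|+\log N(G_V))$. Run FrontierOpt on $G_V$ with accuracy $r$ and $\eta=1$. By Corollary 1, it uses $O(u\Lambda(V))$ samples.

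It remains to compare the benchmarks. Let $p\ne s$ belong to $\bar R_\epsilon(\{s\})$ in $D$. Joining the successive points that witness this by geodesics gives a curve from $s$ to $p$ on which $f\ge4r$. The net points whose cells meet this curve span a connected subgraph of $G_V$ containing $s$. Each has value at least $3r$, so all of them are $r$-reachable in $G_V$. One has value at least $f(p)-r$. An acceptable answer on the net thus has value at least $f^*_\epsilon-2r$, and is acceptable on $D$.

For the lower bound, let $T$ be the spanning tree of $G_{V'}$ from Lemma 1, and let $Z=V'\setminus\{s\}$. With $d(p,\varnothing)=\infty$, define

$$f_Y(p)=\min\{2\epsilon,\ d(p,Y)-2\epsilon\},$$

$$X_z=\{p:d(p,z)<2\epsilon\},\qquad A_z=\{p:2\epsilon\le d(p,z)<4\epsilon\}.$$

Net points are at least $8\epsilon$ apart, and $f_Y(s)=2\epsilon$. So (a)–(c) hold with $g=2\epsilon$.

For (d), use the instance $\max\{f_Y,\ 4\epsilon-d(\cdot,z)\}$, which equals $f_Y$ outside $X_z$. A geodesic from a net point to a point of its cell stays in that cell. Every point of a cell is at least $4\epsilon$ from all other net points. If $z$ is live, the path in $T$ from $s$ to $z$ therefore gives a curve on which $f_Y=2\epsilon$. The operator $R_\epsilon$ advances along this curve by $\epsilon$ at each step, so $z$ is reachable. Acceptable answers then have value at least $3\epsilon$, and hence lie in $X_z$.

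Lemma 8 with $\eta=1/2$ gives $t^*\ge\frac u2(\Phi(T)/5-3|V'|)$. Lemma 7, applied to $f_\varnothing$ with the same bumps at all points of $V'$, gives $t^*=\Omega(u|V'|\log(1/\delta))$. Since $\log N(G_{V'})\le17\,\Phi(T)+4|V'|$, we conclude that $t^*=\Omega(u\Lambda(V'))$. □
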